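# The constant-step Held–Karp ascent: its error bound is sharp and its outcome is PSPACE-complete

Claude

*Autonomous unpublished manuscript*

Held and Karp proved that their 1-tree ascent, run with constant step 1, comes within L/2 of the best 1-tree bound, where L measures how far the 1-trees remain from being tours. We show that, for the ascent started at zero, it is PSPACE-hard to distinguish the two extremes which this estimate allows. In one, the ascent reaches the optimum tour. In the other it never improves its first bound, L is about n²/4, and the error is (1/2 − o(1))L. The n-city instances used are metric and have weights of O(log n) bits, a unique optimum tour, no duality gap and no ties. On such instances the ascent can also remain at least n²/9 below the optimum for 2^Ω(n) steps and then reach the optimum tour.

## 0. Introduction

In [10], Held and Karp computed lower bounds for the symmetric traveling-salesman problem by what is now called the subgradient method. Their program used a constant step, and their Theorem 1 bounds its error in terms of the vertex degrees of the 1-trees produced. They suggested, from experience, that the quantity governing this error is a small integer. They stopped the ascent when a block of p iterations brought no improvement.

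The present paper shows that this analysis admits essentially no improvement in the worst case. The quantity in question can be of order n², and the error bound can be asymptotically attained. Moreover, it is PSPACE-hard to tell whether the error will be this large or will be zero. No subexponential value of p makes the stopping rule safe. These results concern the method as programmed in [10], with a constant step and zero initial multipliers.

For arbitrary concave functions, the constant in the error bound is easily seen to be sharp by considering −|x|, and exact worst-case rates are known [13]. Goffin [7] showed that the related relaxation method for linear inequalities is not polynomial. Those examples are not 1-tree problems. PSPACE-hardness is known for the paths or final solutions of simplex rules [1], [6] and of a version of the Lin–Kernighan heuristic [12].

The closest earlier result is that of Chatziafratis, Roughgarden and Wang [5], who encode polynomial-space computations in online gradient descent. There the function changes at each step according to a prescribed list. Here there is a single function, arising from minimum spanning trees, whose maximum is computable in polynomial time. The quantity that is hard to determine, even approximately, is the best value the method attains.

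Our instances have two parts. One executes a program. The other produces star-shaped 1-trees until the program halts, and then comes to rest.

## 1. The ascent and its error bound

In this section we fix notation and recall what is needed from [10]. Let (c_ij) be symmetric rational weights on the complete graph with vertices 1, …, n, where n ≥ 4, and let C* be the weight of an optimum tour. A *1-tree* consists of a spanning tree on {2, …, n} and two edges at vertex 1. Let c_k be the weight of the k-th 1-tree, and let v_k be its degree vector with 2 subtracted from each entry. Then

w(π) = min_k [c_k + π·v_k] ≤ C*.

The minimum is attained by the minimum 1-trees for the weights c_ij + π_i + π_j. The *ascent* is

π⁰ = 0,  π^(m+1) = π^m + t v^m,  (1)

where v^m belongs to a minimum 1-tree at π^m. For definiteness, this 1-tree is found by the greedy algorithm, with ties broken by a fixed order of the edges. Multiplying t and the weights by the same positive number only rescales the process, so **we take t = 1 throughout**. If a tour is produced, it is optimum and the sequence becomes constant.

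Put

W = sup_m w(π^m),  L = lim sup_m ‖v^m‖².

Theorem 1 of [10] states the first of the inequalities

max w − L/2 ≤ W ≤ max w.  (2)

The entries of v_k are at least −1 and sum to zero, so ‖v_k‖² < n². We also use Lemma 2 of [10]: if w(π′) − w(π^m) > ‖v^m‖²/2, then π^(m+1) is closer to π′ than π^m is.

The following lemma, a simple relative of the boundedness theorem of [3], limits how long the ascent can go on finding new points.

**Lemma 1:**

W and L can be computed in polynomial space, and so can the answer to whether a tour is ever produced. If the weights are bounded in absolute value by a polynomial in n, the sequence {π^m} repeats within n^O(n) steps.

**Proof:**

Each π = π^m is an integer vector with π₁ = 0 and sum zero. Let γ = max |c_ij|. For distinct i, j ≠ 1, a cycle through all vertices except j, together with the edge ij, is a 1-tree. Hence w(π) ≤ nγ + π_i − π_j, and therefore w(π) ≤ nγ − ‖π‖_∞. Also w(0) ≥ −nγ.

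Thus a step reduces ‖π‖ whenever ‖π‖_∞ > 2nγ + n². It follows that ‖π^m‖ ≤ R for all m, where R = √n(2nγ + n²) + n. The sequence therefore repeats within (2R + 1)ⁿ steps, and it can be followed through a complete period in polynomial space. ∎

We shall work with instances free of the obvious sources of difficulty. Call an instance *clean* if:

(i) its weights satisfy the triangle inequality, lie between 0 and 100n, and have a common denominator of at most 5n;

(ii) its optimum tour is unique, and max w = C*;

(iii) the minimum 1-tree is unique at every step of the ascent.

## 2. A class of programs

In this section we describe the computations that the ascent will perform. A *program* has κ cells, each holding a bit, and 2κ + 1 instructions:

- set(i) writes 1 in cell i and has one successor;
- test(i) reads cell i, writes 0 in it, and has one successor for each value read;
- halt ends the computation.

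A program is specified by the successors, the initial bits and the first instruction. Systems of this kind are familiar as networks of railway switches, and results like the next lemma appear in [2]. We include a proof for our model.

**Lemma 2:**

(a) For each κ, some program with κ cells halts after executing at least 2^κ instructions.

(b) It is PSPACE-hard to decide whether a program halts.

**Proof:**

(a) Start at test(1) with all bits 0. Let test(i) lead to set(i) on reading 0, and to test(i+1) on reading 1, where test(κ+1) means halt. Let each set(i) lead to test(1). This program is a binary counter.

(b) Consider a circuit computing F: {0,1}^k → {0,1}^k, an initial string, and a designated gate. It is PSPACE-hard to decide whether the gate ever takes the value 1 as F is iterated, because F may be the transition function of a space-bounded Turing machine. We may assume that the gates are two-input OR gates, that wires may be negated, and that every output wire leaves a gate.

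Provide a cell for each input, each gate, and each wire entering a gate. The j-th output wire uses the cell of the j-th input. Initially the input cells hold the given string and the other cells hold 0. The program repeatedly makes a pass, treating first the inputs and then the gates in topological order.

To treat an input x, execute test(x). On reading 1, set in turn the cells of the unnegated wires leaving x. On reading 0, set those of the negated wires. Then go on to the next input or gate.

To treat a gate x with entering wires y and y′, begin at test(y) and use these successors:

- test(y) leads to set(x) on 1 and to test(y′) on 0;
- test(y′) leads to set(x) on 1 and to test(x) on 0;
- set(x) leads to test(y).

When test(x) is reached, x holds the value of the gate and both wire cells hold 0. Continue as for an input, except that the designated gate leads to halt on 1.

Each instruction has been assigned its successors once. A completed pass replaces the input string by its image under F and leaves all other cells 0. ∎

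## 3. Construction of the instances

In this section we associate an instance with a program having κ cells and an integer N ≥ 4. Its optimum tour T will visit the vertices in the order

1, z_N, …, z₁, z₀, u₁, …, u_N, β, (the machine), ω.

We call z₀, …, z_N the *bank* and u₁, …, u_N the *ring*. The *machine* is a sequence of 21κ + 7 vertices, described below. Thus

n = 2N + 21κ + 11.

Put M = 10n. Each edge receives a *level* ℓ_ij and a *surcharge* θ_ij, and each vertex an integer σ_i. The weights are

c_ij = 5M + ℓ_ij + θ_ij + σ_i + σ_j.  (3)

We call h_i = σ_i + π_i the *height* of vertex i. Edges are then compared by ℓ_ij + θ_ij + h_i + h_j, and a step adds to each height the degree of the vertex minus 2.

Edges of T have surcharge 0. The two edges of T at vertex 1, and the edges of T within the bank, have level 0. Edges not otherwise mentioned have level 4M and surcharge 0.

### The ring and the bank

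Edges within the ring, and edges between the ring and the bank, have level M. Edges from β to the ring or the bank have level 2M. Write u_(N+1) = β. Those of these edges which are not in T have the following surcharges.

| Edge | Surcharge |
|---|---|
| u_i u_j | 0.9 |
| z_l u₁, with 1 ≤ l ≤ N | 0.4 + l/(10N) |
| z_l u_i, with 0 ≤ l ≤ N and 2 ≤ i ≤ N+1 | 0.6 + l/(10N) |

### The machine

The machine is divided along T into blocks B₀, B₁, …. Each block is a single vertex or a pair, and the edge within a pair has level 0. The block B₀ is a single vertex o.

The other edges that we use are grouped into *classes*. Each class consists of one edge of T and possibly some *alternatives* to it, all at the same level.

- For i ≥ 1, the class of the edge of T entering B_i has level 7i. Its alternatives join B_i to earlier blocks.
- The class of βo has level 2M. Its alternatives join β to the machine.
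- The class of the edge of T from the machine to ω has level 3M. Its only alternative is u₁ω.

Using an alternative in place of the edge of T lowers the ends of the latter by 1 and raises the ends of the former by 1. We record this as a *move*, with the lowered vertices on the left, the raised vertices on the right, and any common vertex cancelled. The *gain* of a move is the sum of the heights on the left, minus the sum on the right, minus the surcharge. It is the amount by which the alternative is lighter than the edge of T.

After o come a *sender* for each instruction, then the cells, and then a *receiver* for each instruction, with that of halt last. Their vertices, in order along T and with pairs in parentheses, are

sender: e, (f g);  cell: r, (q q′), (s s′);  receiver: x′, x, a, (b d).

The *entry* of test(i) is the vertex r of cell i, and the entry of set(i) is its vertex s. For a given cell, let e₀ and e₁ be the first vertices of the senders of the successors of its test instruction, on reading 0 and 1 respectively. Let e₂ be the corresponding vertex for the successor of its set instruction.

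Table 1 lists all the alternatives. An asterisk denotes the next vertex along T. In a receiver, f belongs to the sender of the same instruction.

**Table 1. The moves**

| Part | Edge of T | Alternative | Move | Surcharge |
|---|---|---|---|---|
| sender | e f | o g | e + f → o + g | 0.5 |
| | g ∗ | o ∗ | g → o | 0.5 |
| cell | r q | e₀ q | r → e₀ | 0.5 |
| | r q | e₁ q′ | r + q → e₁ + q′ | 2.2 |
| | q′ s | q′ s′ | s → s′ | 0.5 |
| | q′ s | q s′ | q′ + s → q + s′ | 0.2 |
| | s′ ∗ | e₂ ∗ | s′ → e₂ | 0.5 |
| receiver | x′ x | (entry) x | x′ → entry | 0.5 |
| | x a | x′ a | x → x′ | 0.5 |
| | a b | f d | a + b → f + d | 0.5 |
| | d ∗ | x ∗ | d → x | 0.5 |
| | β o | β a | o → a | 1.2 |
| | β o | β b | o → b | 1.5 |

The receiver of halt is exceptional. It lacks x and x′ and the three moves involving them. Instead it has the move d → u₁, with surcharge 1.5, given by the alternative u₁ω to dω. The machine therefore has 1 + 3(2κ+1) + 5κ + 10κ + 3 = 21κ + 7 vertices.

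A cell represents 0 when (h(q), h(q′)) = (0, 0), and represents 1 when these heights are (1, −1). The machine is *quiet* if every cell represents a bit and all its other heights are 0. It is *at instruction I* if the same holds except that the vertex e of the sender of I has height 1.

The initial heights σ place the machine at the first instruction, with the initial bits in its cells. On the ring, σ(u_i) = i − 2. Elsewhere σ is 0. This completes the construction.

The next lemma shows that the parts of a minimum 1-tree can be chosen separately.

**Lemma 3:**

Suppose that all heights lie in [−1, N] and that those of the machine lie in [−1, 1]. Then the minimum 1-trees are exactly the unions of:

(a) the edges of T at vertex 1, within the bank, and within the pairs;

(b) a minimum spanning tree of the ring and the bank, with the bank contracted to a point;

(c) a lightest edge from β to the ring or the bank;

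(d) a lightest edge from each class.

**Proof:**

Surcharges lie in [0, 2.2]. Hence two edges whose levels differ by at least M are ordered by level. The same is true of two edges within the machine whose levels differ by at least 7. In particular, the two lightest edges at vertex 1 are those of T.

Apply the greedy algorithm to {2, …, n}. The edges of level at most M form two disjoint connected graphs, one on the machine and one on the ring and the bank. In the first, the algorithm takes the pairs and then considers the classes in order. When it reaches the class of B_i, the earlier blocks are already connected to one another, so it takes exactly one edge of that class. In the second graph it takes the path through the bank and then a tree as in (b).

At level 2M it joins β once to each of these two components. At level 3M it joins ω by one edge, which completes the spanning tree. ∎

Thus each class makes its move of greatest gain if that gain is positive, and makes no move if all its gains are negative. Every configuration occurring below satisfies the hypothesis of Lemma 3.

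## 4. The course of the ascent

We first follow the machine and then the ring. They interact only through the move d → u₁. This move has positive gain when h(d) = 1 and h(u₁) = −1, and negative gain otherwise.

**Lemma 4:**

(a) In a quiet machine every gain is negative.

(b) Suppose the machine is at an instruction I other than halt. After six or seven steps it is at the correct successor, with the cells changed as I prescribes. In each of these steps the total gain of the moves made is at least 0.5, with equality in the first, and at most four heights of the machine change, each by 1.

(c) Suppose the machine is at halt. After two steps its last vertex d has height 1, which it keeps until the move d → u₁ is made. After five steps the machine is quiet, except possibly for this height.

No ties occur in the choices made by the classes.

**Proof:**

A move has negative gain unless a vertex on its left has positive height or a vertex on its right has negative height. In a quiet machine this leaves only r + q → e₁ + q′, with gain at most −0.2, and d → u₁, with gain at most −0.5. This proves (a).

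The first five steps from instruction I are shown below. The heights representing bits are omitted, and the sender and receiver are those of I.

| Height 1 | Height −1 | Moves made, with gains |
|---|---|---|
| e | | e + f → o + g (0.5) |
| o, g | f | a + b → f + d (0.5) |
| o, g, d | a, b | o → a (0.8), d → x (0.5) |
| g, x | b | g → o (0.5), x → x′ (0.5) |
| o, x′ | b | o → b (0.5), x′ → entry (0.5) |

We check the remaining candidates. The move g → o has negative gain while h(o) = 1. A move from o has negative gain unless h(o) = 1 and its destination has height −1. In the third row o → b has gain 0.5, but it lies in the same class as o → a, which is preferred. The two moves considered in (a) still have negative gain.

After these steps the machine is quiet except for height 1 at the entry of I.

Suppose the entry is r. The move r → e₀ has gain 0.5. Its competitor r + q → e₁ + q′ has gain 0.8 if the bit is 1, and −1.2 if the bit is 0. Thus the correct successor is reached and the bit becomes 0.

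Suppose the entry is s. The move s → s′ has gain 0.5. Its competitor q′ + s → q + s′ has gain 0.8 if the bit is 0, and −1.2 if the bit is 1. In either case the bit becomes 1 and s′ rises to height 1. The next step makes the move s′ → e₂. This proves (b).

For (c), the same table applies with x, x′ and their moves deleted. The vertex d stays at height 1 until d → u₁ is made, and this does not affect the remaining moves. ∎

We turn to parts (b) and (c) of Lemma 3. For a vertex y of the ring or the bank, call θ(y u_i) + h(y) the *offer* of y to u_i. Among the edges in question, the lightest at u_i goes to the vertex making the lowest offer. This also holds for u_(N+1) = β. We use the fact that an edge which is strictly lightest in some cut belongs to every minimum spanning tree.

**Lemma 5:**

Suppose the bank has all heights 0, one ring vertex u_j has height −1, and the other ring vertices have nonnegative heights. Then the edges in (b) and (c) of Lemma 3 are uniquely determined. They join u_j to z₀, to β, and to every other ring vertex. Their effect is to raise u_j by N − 1, lower every other ring vertex by 1, and leave the bank unchanged.

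**Proof:**

Every offer of u_j is at most −0.1, and all other offers are nonnegative. So β and the other ring vertices are joined to u_j. Of the edges between the bank and the ring, only those at u_j weigh less than their level, and z₀u_j is strictly the lightest of these. Thus u_j has degree N + 1, the other ring vertices have degree 1, and the bank vertices have degree 2. ∎

We call u_j the *hub*. Suppose the ring heights, read cyclically from the hub, are

−1, 0, 1, …, N − 2.  (4)

If the move d → u₁ is not made, then after one step (4) holds again, with the next vertex in cyclic order as hub. This is the staircase position of Bulgarian solitaire [4]. The use of moving units to compute, as in Lemma 4, has a precedent in chip-firing [8].

A single extra unit is enough to stop the rotation.

**Lemma 6:**

Suppose the bank has all heights 0, (4) holds with hub u₁, and the move d → u₁ is made in this step and never again. Then after 2N − 1 steps, and at all later times, the edges in (b) and (c) of Lemma 3 are those of T. These edges are uniquely determined throughout.

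**Proof:**

After the first step, h(u₁) = N − 1 and h(u_i) = i − 3 for 2 ≤ i ≤ N. Lemma 5 applies to the next N − 1 steps, with hubs u₂, …, u_N. The ring heights are then 0, 0, 1, …, N − 2, and the bank is still at 0. Call this position D₀.

For 1 ≤ l ≤ N − 1, let D_l be the position in which

- h(u_i) = max(0, i − l − 2) for 1 ≤ i ≤ N;
- h(z₀) = N − 1 − l;
- h(z_j) = N − 1 − j for 1 ≤ j < l, and h(z_j) = 0 for j ≥ l.

We claim that in D_l, for 0 ≤ l ≤ N − 2, the edges chosen are

z_l u₁,  the path u₁u₂…u_(l+3),  and z_l u_i for l + 4 ≤ i ≤ N + 1.  (5)

Measure weights relative to their level. The edges of the path P = u₁…u_(l+2) have weight 0, and so does z₀u₁ when l = 0. All other edges of level M have positive weight. Hence these edges of weight 0 are chosen.

If l ≥ 1, the edge z_l u₁ has weight at most 0.5 and is strictly the lightest edge leaving P. Indeed, the vertices z₀, …, z_(l−1) and the ring vertices outside P have height at least 1, while the remaining edges from P to the bank have larger surcharges.

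The lowest offer to u_(l+3) is 0, made only by u_(l+2). For i ≥ l + 4, the offer of z_l to u_i is at most 0.7 and is strictly the lowest from the bank. The ring neighbors of u_i along T offer at least 1, and the other ring vertices offer at least 0.9. This proves (5).

The edges (5) lower each of u_(l+3), …, u_N by 1. If l = 0, they raise z₀ by N − 2. If l ≥ 1, they lower z₀ by 1 and raise z_l by N − 1 − l. Thus D_l is followed by D_(l+1).

In D_(N−1), the ring and z₀ have height 0, and the other bank heights are nonnegative. The edges of T are then strictly lighter than their competitors, and the heights no longer change. ∎

**Theorem 1:**

For every program with κ cells and every N ≥ 4, the instance (3) on n = 2N + 21κ + 11 vertices is clean and can be constructed in time polynomial in n. If the program halts, the ascent reaches the optimum tour. Furthermore,

w(π^m) ≤ w(0) = C* − N(N−1)/2 + 0.9N − 1.4,  (6)

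N(N−1) ≤ ‖v^m‖² ≤ N(N−1) + 4,  (7)

for every m less than the number of instructions the program executes before halting, and for all m if it does not halt.

**Proof:**

The weights are multiples of 1/(10N), and 10N ≤ 5n. They lie between 50n − 2 and 91n, so they satisfy the triangle inequality.

At π = −σ all heights are 0. Every competitor of an edge of T in Lemma 3 has positive surcharge, so T is then the unique minimum 1-tree. Hence T is the unique optimum tour and max w = C*.

Until the machine arrives at halt, Lemma 4(b) describes the machine, and Lemma 5 maintains (4). The ring contributes (N−1)² + (N−1) to ‖v^m‖², and the machine contributes at most 4. This gives (7).

The difference C* − w(π^m) is the amount by which the minimum 1-tree is lighter than T at π^m. It is the total gain of the moves made, plus the saving due to the star of Lemma 5. With hub u_j, that saving is

Σ_(i≠j) (h(u_i) + 1) − Θ_j = N(N−1)/2 − Θ_j,

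where the sum is over the ring and Θ_j is the total surcharge of the star. We have Θ₁ = 0.9(N−1), and Θ_j = 0.9(N−2) + 0.6 < Θ₁ for j ≥ 2. The total gain of the moves is at least 0.5. At m = 0 the hub is u₁ and this gain is exactly 0.5. This gives (6).

Suppose the program halts. By Lemma 4(c), the last vertex d of the machine rises to height 1 and waits until u₁ is the hub. The move d → u₁ is then made, once only. The machine becomes quiet, and by Lemmas 4(a) and 6 the minimum 1-tree becomes T.

Lemmas 4, 5 and 6 cover every step and exclude ties, so the instance is clean. ∎

## 5. Lower bounds

We now apply Theorem 1 to the programs of Lemma 2.

**Theorem 2:**

Fix ε with 0 < ε < 1/4. For the ascent (1) with t = 1, it is PSPACE-hard to distinguish clean instances of the following two kinds.

(a) The ascent reaches the optimum tour, so that W = C* and L = 0.

(b) Every 1-tree produced has ‖v^m‖² ≥ (1/4 − ε)n², and W = w(0) ≤ C* − L/2 + n.

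In particular, deciding whether the ascent ever produces a tour is PSPACE-complete, as is deciding whether W = max w.

**Proof:**

Given a program, take N = ⌈(21κ + 11)/ε⌉. Then n ≤ (2 + ε)N and N ≥ 32/ε, so N(N−1) ≥ (1/4 − ε)n². If the program halts, Theorem 1 gives (a). Otherwise (6) and (7) give (b). Hardness follows from Lemma 2(b), and membership in PSPACE from Lemma 1. ∎

Thus the coefficient 1/2 in (2) cannot be reduced, even for clean instances.

Theorem 2 also determines, up to a constant factor, how well W can be predicted. Since max w is computable in polynomial time [9], inequality (2) yields an estimate of W with error at most n²/4, namely max w − n²/4. Estimating W with error at most n²/17 is PSPACE-hard. Because C* ≤ 100n² in clean instances, it is also PSPACE-hard to estimate W within some fixed relative error.

A small value of L does not make the outcome predictable. Taking N = 4 in Theorem 1 shows that it remains PSPACE-hard to decide whether a tour is produced when L ≤ 16.

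The next result needs no assumption from complexity theory.

**Theorem 3:**

For every κ ≥ 5 there is a clean instance with n = 421κ + 11 cities on which the ascent (1) with t = 1 reaches the optimum tour, although

w(π^m) ≤ w(0) ≤ C* − n²/9 for all m < 2^κ.

**Proof:**

Apply Theorem 1 to the counter of Lemma 2(a), with N = 200κ. By (6),

C* − w(0) ≥ 20000κ² − 280κ,

and this is at least (421κ + 11)²/9 when κ ≥ 5. ∎

On these instances the stopping rule of [10], with any p ≤ 2^(κ−1), abandons the ascent with its initial bound. That bound is short of C* by a constant fraction, although continuing would have solved the problem without branching.

### Variants and possible improvements

a) The examples do not depend on exact coincidences among the weights. Along the run, |π_i^m| ≤ N + 1, and the minimum 1-tree beats every other by at least 1/(5n). Changing t and each weight by less than 1/(10n³) therefore leaves the sequence of 1-trees unchanged.

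b) Integer weights with t = 1 can be obtained if ties are allowed. Round each weight down, and break ties between edges in increasing order of the discarded fractional parts. Since π^m is integral, the greedy algorithm produces the same 1-trees, and every value changes by less than n.

c) For a program that does not halt, the vertices z₁, …, z_N play no role and may be deleted. With a fixed looping program we then have n = N + O(1). Thus L = n² − O(n) and max w − W = n²/2 − O(n), which are asymptotically the largest values possible. We do not know whether the gap of about n²/8 in Theorem 2 can likewise be raised to n²/2.

d) For polynomially bounded weights, the longest possible wait for an improvement lies between 2^Ω(n) and n^O(n), by Theorem 3 and Lemma 1. We have not closed this interval.

e) Each instance is scaled to the step with which it is run. The theorems say nothing against rules which reduce the step during the computation, as proposed in [10] and studied in [11].
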